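\documentclass[12pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\cspneg}[1]{\ensuremath{\operatorname{CSP}(\overline{#1})}}
\newcommand{\tuple}[1]{\langle #1\rangle}
\newcommand{\Pivot}{\textnormal{\textsc{Pivot}}}
\newcommand{\SepPivot}{\textnormal{\textsc{SepPivot}}}
\newcommand{\Fork}{\textnormal{\textsc{Fork}}}
\newcommand{\X}{\mathcal X}
\newcommand{\HH}{\mathcal H}
\DeclareMathOperator{\var}{var}

\title{A dichotomy for CSP classes defined by\\ forbidden negative patterns with disequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
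A negative pattern is a fragment of a constraint satisfaction problem (CSP) instance that specifies only disallowed tuples. Forbidding finitely many binary negative patterns is known to give a class that is tractable or NP-complete, provided that the patterns are \emph{flat}: they may require variables to be distinct, but not values.

We remove this restriction, for instances in which each variable has its own domain. Every finite set of binary negative patterns, with any disequalities between variables and between values of a variable, defines a class that is either solved by a fixed level of local consistency or NP-complete. The hard classes are exactly those that admit a certain reduction from 3SAT, for some choice of clause gadget. We do not know whether this criterion is decidable in general. For a single pattern whose variables and values are all distinct we make it explicit: every component of a tractable pattern occurs in a \emph{pivot} or in a new pattern, the \emph{fork}. We also show that the level of consistency needed for the pivot with legs of length $r$ is exactly $3r$.

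The dichotomy between P and NP-complete extends to constraints of unbounded arity, given by lists of disallowed tuples, when a tuple of a pattern may occur inside a longer tuple of the instance.
\end{abstract}

\section{Introduction}

An instance of the constraint satisfaction problem (CSP) asks for values for a set of variables that avoid certain disallowed combinations. The problem is NP-complete, and two ways of restricting it are well understood. For bounded arity, the tractable \emph{structural} restrictions, which limit where constraints are placed, were determined by Grohe~\cite{Grohe} under a standard assumption of parameterised complexity. The tractable \emph{relational} restrictions, which limit the relations used, were determined by Bulatov~\cite{Bulatov} and Zhuk~\cite{Zhuk}. Much less is known about \emph{hybrid} restrictions, which limit both at once; see the survey~\cite{survey}.

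Cohen, Cooper, Creed and Salamon~\cite{CCCS} proposed to describe hybrid classes by forbidding \emph{patterns}, which are partially specified sub-problems. A pattern is \emph{negative} if it specifies only disallowed tuples. It comes with a \emph{context} that limits how it may be mapped into an instance, and it is \emph{flat} if the context says only that certain variables are distinct. Their main theorem shows that a finite set of connected flat negative binary patterns defines an NP-hard class unless one of them occurs in a three-legged pattern called a \emph{pivot}. They conjectured that pivots are tractable. This was proved in the journal version, written with Marx~\cite{CCCMS}, which thus obtains a dichotomy for flat negative binary patterns.

Flat negative patterns cannot count values, because an occurrence may map all the values of a variable to one value. So they cannot bound the size of a domain or the number of tuples that a constraint disallows. In particular, every such pattern occurs in some instance of 2SAT. Disequalities between values remove this weakness, and they already appear in some of the patterns of~\cite{CCCS}. The closest result to ours is due to Cohen, Cooper, Jeavons and \v{Z}ivn\'y~\cite{CCJZ}, who showed that the pivot stays tractable when the two values of its central variable are required to be distinct. Values can also be kept apart by specifying allowed tuples. In that setting Cooper and Escamocher~\cite{CE} classified the patterns on two constraints, and Carbonnel, Cohen, Cooper and \v{Z}ivn\'y~\cite{CCCZ} found small patterns whose classes contain 2SAT and are solved by singleton arc consistency. To our knowledge, no dichotomy was known for negative patterns with disequalities between values.

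Three-legged obstructions are familiar from graph problems with finitely many forbidden subgraphs~\cite{Johnson}, and from SAT with restrictions on the unsigned incidence graph~\cite{LP}. There tractability comes from bounded tree width. This explanation is not available for our classes, some of which contain instances with every constraint graph.

\subsection*{Contributions}

Our main result, Theorem~\ref{thm:main}, is a dichotomy for all finite sets of binary negative patterns with disequalities. Equivalently, it covers every class of binary instances that is closed under deleting variables, values and disallowed tuples and has finitely many minimal non-members. Such a class is NP-complete if it contains a certain test instance, built from pivots and from copies of some \emph{clause gadget}. Otherwise it is solved by local consistency of a level that depends only on the patterns.

The hardness proof is the reduction of~\cite{CCCS} with an arbitrary gadget in place of the one used there. The new part is the converse. We show that a highly consistent instance with no solution must contain a pivot (Theorem~\ref{thm:pivot}) and a clause gadget (Theorem~\ref{thm:gadget}), each with three long legs. The proofs use no structural graph theory.

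Unlike in the flat case, the gadget of~\cite{CCCS} does not account for all hard classes. For a single pattern whose variables and values are all distinct, two gadgets do, and this gives an explicit classification (Theorem~\ref{thm:single}). It includes a new infinite family of tractable patterns, the \emph{forks}, each of whose classes contains 2SAT.

The method also sharpens the flat dichotomy. Take a flat negative binary pattern on its tractable side, with $m$ distinct variables, each involved in a disallowed tuple. The level of consistency needed to solve its class is exactly $m-1$ (Theorem~\ref{thm:exact}).

Finally, Theorem~\ref{thm:general} extends the dichotomy to unbounded arity. There a tuple of a pattern may occur inside a longer tuple, whereas~\cite{CCCS} requires scopes to match exactly. The two notions agree for binary patterns and instances.

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:patterns} introduces the patterns and gadgets. The dichotomy is proved in Section~\ref{sec:dichotomy}. Section~\ref{sec:single} treats single patterns and Section~\ref{sec:general} treats higher arity. Section~\ref{sec:conclusion} lists what remains open.

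\section{Preliminaries}\label{sec:prelim}

Until Section~\ref{sec:general} all instances are binary. As in~\cite{CCJZ}, each variable has its own domain, and variable-value assignments are called points. Unary constraints are thus absorbed into the domains. For flat patterns this is equivalent to using one common domain, since values can be duplicated.

\begin{definition}
A \textbf{CSP instance} is a triple $P=\tuple{V,D,C}$ where
\begin{itemize}
\item $V$ is a finite set of \textbf{variables};
\item $D$ gives each $v\in V$ a finite set $D(v)$ of \textbf{points}, these sets being disjoint;
\item $C$ is a set of \textbf{conflicts}, each an unordered pair of points of different variables.
\end{itemize}
A \textbf{partial solution} is a set $\rho$ of points, at most one for each variable, that contains no conflict. We write $\var(\rho)$ for the set of its variables. It is a \textbf{solution} if $\var(\rho)=V$.
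\end{definition}

A \emph{sub-instance} is obtained by deleting conflicts, points (with their conflicts) and variables (with their points). Connectivity and components refer to the \emph{constraint graph}, in which two variables are adjacent if some of their points are in conflict.

Let $\rho$ be a partial solution and let $U\subseteq V\setminus\var(\rho)$. The sub-instance $P[U\mid\rho]$ has variable set $U$. It keeps those points of these variables that are in conflict with no point of $\rho$, and all conflicts between them.

\subsection*{Local consistency}

\begin{definition}
A \textbf{$k$-strategy} for $P$ is a non-empty family $\HH$ of partial solutions of size at most $k$ which is closed under subsets and has the following property. If $\rho\in\HH$, $|\rho|<k$ and $v\notin\var(\rho)$, then $\rho\cup\{a\}\in\HH$ for some $a\in D(v)$.

The \textbf{width} of a class of instances is the least $k$ such that every instance in the class that has a $k$-strategy has a solution. The class has \textbf{bounded width} if such a $k$ exists.
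\end{definition}

An instance with a solution has a $k$-strategy for every $k$. For fixed $k$, one can decide in polynomial time whether a $k$-strategy exists, by establishing strong $k$-consistency~\cite{KV}. Classes of bounded width are therefore tractable.

\begin{lemma}\label{lem:pin}
Suppose that $P$ has a $(k+s)$-strategy but no solution, and let $S$ be a set of at most $s$ variables. Then some sub-instance of $P$ with variable set $V\setminus S$ has a $k$-strategy but no solution.
\end{lemma}
\begin{proof}
Let $\HH$ be the strategy and choose $\rho\in\HH$ with $\var(\rho)=S$. The instance $P[V\setminus S\mid\rho]$ has no solution. Its partial solutions $\sigma$ with $|\sigma|\le k$ and $\sigma\cup\rho\in\HH$ form a $k$-strategy.
\end{proof}

\section{Negative patterns with disequalities}\label{sec:patterns}

\begin{definition}
A \textbf{negative pattern} $\chi$ is an instance together with a \textbf{context}, which is a set of disequalities $x\neq y$, each between two variables or between two points. An \textbf{occurrence} of $\chi$ in an instance $P$ is a map $h$, sending variables to variables and points to points, such that
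\begin{itemize}
\item points of $v$ are sent to points of $h(v)$;
\item conflicts are sent to conflicts;
\item $h(x)\ne h(y)$ for each disequality $x\neq y$ of the context.
\end{itemize}
The pattern is \textbf{flat} if its disequalities involve only variables, and \textbf{strict} if it has all possible disequalities. For a set $\X$ of patterns, $\cspneg{\X}$ is the class of instances in which no member of $\X$ occurs.
\end{definition}

Points of different variables are always different, so a context does not compare the values of different variables. A strict pattern occurs in $P$ exactly when it is isomorphic to a sub-instance of $P$. An instance used as a pattern is taken to be strict unless we say otherwise. For finite $\X$, membership of $\cspneg{\X}$ can be tested in polynomial time.

\begin{lemma}\label{lem:strict}
Let $\X$ be a finite set of negative patterns with at most $m$ variables each. Then $\cspneg{\X}=\cspneg{\X'}$ for a finite set $\X'$ of strict patterns with at most $m$ variables each.
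\end{lemma}
\begin{proof}
The image of an occurrence of $\chi$ is an instance with no more variables or points than $\chi$. Let $\X'$ consist of all such images, for $\chi\in\X$, up to isomorphism.
\end{proof}

\subsection*{Lines and pivots}

A \emph{line} of length $t\ge1$ from a point $a_0$ to a point $b_t$ consists of distinct variables $v_0,\dots,v_t$ and conflicts
\[
\{a_0,b_1\},\ \{a_1,b_2\},\ \dots,\ \{a_{t-1},b_t\},
\]
where $a_i$ and $b_i$ are points of $v_i$, and $a_i\neq b_i$ for $0<i<t$. We say that the line \emph{enters} $v_i$ at $b_i$ and \emph{leaves} it at $a_i$. The reverse of a line is a line. We also call the line a \emph{leg} of length $t$ at $a_0$, and then regard $v_1,\dots,v_t$ as its variables.

To \emph{attach a line} between two points of an instance is to add its conflicts, with $v_1,\dots,v_{t-1}$ new variables having two points each. To \emph{attach a leg}, we also make $v_t$ a new variable, with the single point $b_t$.

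\begin{lemma}\label{lem:line}
Attach a line from $a_0$ to $b_t$ to an instance. A solution of the original instance extends to a solution of the new one if and only if it does not contain both $a_0$ and $b_t$.
\end{lemma}
\begin{proof}
The point $a_0$ forces $a_1,\dots,a_{t-1}$ in turn, and so excludes $b_t$. If $a_0$ is absent, choose $b_1,\dots,b_{t-1}$. If $b_t$ is absent, choose $a_1,\dots,a_{t-1}$.
\end{proof}

\begin{definition}
Let $r,s\geq1$ and $q\ge0$.
\begin{itemize}
\item $\Pivot(q,r,s)$ is obtained from one variable with two points $a,b$ by attaching legs of lengths $r$ and $s$ at $a$, and a leg of length $q$ at $b$. If $q=0$, the point $b$ is omitted. We write $\Pivot(r)$ for $\Pivot(r,r,r)$.
\item $\SepPivot(r)$ is obtained from one variable with three points by attaching a leg of length $r$ at each of them.
\item $\Fork(r)$ is obtained from one variable with three points by attaching legs of lengths $r$, $r$ and $1$, one at each point, and giving the variable of the last leg a second point.
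\end{itemize}
\end{definition}

Figure~\ref{fig:patterns} shows two examples. With only their variables required to be distinct, $\Pivot(r)$ and $\SepPivot(r)$ are equivalent to the flat patterns of the same names in~\cite{CCCS}.

\begin{figure}[ht]
\centering
\newcommand{\twovar}[2]{\draw (#1,#2) ellipse (0.25 and 0.55);
\fill (#1,#2+0.25) circle (0.06); \fill (#1,#2-0.25) circle (0.06);}
\newcommand{\onevar}[2]{\draw (#1,#2) circle (0.25); \fill (#1,#2) circle (0.06);}
\begin{tikzpicture}
\twovar{0}{0}\twovar{-1.2}{0}\onevar{-2.4}{0}
\twovar{1.2}{0.8}\onevar{2.4}{0.8}\twovar{1.2}{-0.8}\onevar{2.4}{-0.8}
\draw[dashed] (0,-0.25)--(-1.2,0.25) (-1.2,-0.25)--(-2.4,0)
 (0,0.25)--(1.2,0.55) (1.2,1.05)--(2.4,0.8)
 (0,0.25)--(1.2,-0.55) (1.2,-1.05)--(2.4,-0.8);
\begin{scope}[xshift=7cm]
\draw (0,0) ellipse (0.28 and 0.7);
\fill (0,0.4) circle (0.06); \fill (0,0) circle (0.06); \fill (0,-0.4) circle (0.06);
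\twovar{-1.2}{0}\onevar{-2.4}{0}
\twovar{1.2}{0.8}\onevar{2.4}{0.8}\twovar{1.2}{-0.8}
\draw[dashed] (0,0)--(-1.2,0.25) (-1.2,-0.25)--(-2.4,0)
 (0,0.4)--(1.2,0.55) (1.2,1.05)--(2.4,0.8) (0,-0.4)--(1.2,-0.55);
\end{scope}
\end{tikzpicture}
\caption{$\Pivot(2)$ and $\Fork(2)$. Ovals are variables, dots are points, and dashed lines are conflicts.}
\label{fig:patterns}
\end{figure}

\subsection*{Clause gadgets}

\begin{definition}
A \textbf{clause gadget} is an instance $\Gamma$ with three distinct points $c_1,c_2,c_3$, its \textbf{terminals}, such that
\begin{itemize}
\item every solution contains a terminal;
\item for each $i$, some solution contains $c_i$ and no other terminal.
\end{itemize}
We write $\Gamma^r$ for $\Gamma$ with a leg of length $r$ attached at each terminal. The \textbf{test instance} $T(\Gamma,m)$ is the disjoint union of $m$ copies of $\Pivot(m)$ and $m$ copies of $\Gamma^m$.
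\end{definition}

A strict pattern with at most $m$ variables occurs in $T(\Gamma,m)$ if and only if each of its components occurs in $\Pivot(m)$ or in $\Gamma^m$.

A terminal $c_i$ can be \emph{moved along a line}. Add a new variable with two points $b$ and $c'$, and attach a line from $c_i$ to $b$. By Lemma~\ref{lem:line}, the result is a clause gadget with $c'$ in place of $c_i$.

\begin{example}
The simplest gadget $\Gamma_0$ is one variable whose three points are the terminals. Here $\Gamma_0^r=\SepPivot(r)$. This is the gadget behind the reduction in~\cite{CCCS}.
\end{example}

\begin{example}\label{ex:triangle}
The \emph{triangle gadget} $\Delta$ has variables $w_1,w_2,w_3$ with values $1,2,3$, and variables $x_1,x_2,x_3$ with values $0,1$. For all $i\neq j$ it has the conflicts
\[
\{w_i{=}j,\ x_j{=}0\}\qquad\text{and}\qquad\{x_i{=}1,\ x_j{=}1\}.
\]
The terminals are the points $w_i{=}i$. In any solution there is a $j$ such that $x_i=0$ for both $i\neq j$, and this forces $w_j=j$. Conversely, set $w_1=w_2=w_3=j$ and $x_j=1$, and set the other $x_i$ to $0$. This is a solution whose only terminal is $w_j{=}j$.

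The strict pattern $\SepPivot(2)$ does not occur in $\Delta^r$ for any $r$. Its centre would have to be some $w_i$, say $w_1$. The legs at $w_1{=}2$ and $w_1{=}3$ would begin with $x_2$ and $x_3$ and leave them at the value $1$. Both would then need $x_1$ as their second variable.
\end{example}

\section{A dichotomy for binary negative patterns}\label{sec:dichotomy}

\subsection*{Intractable patterns}

The following reduction is that of~\cite[Theorem~6.3]{CCCS}, with the clause gadget left as a parameter.

\begin{theorem}\label{thm:hard}
Let $\X$ be a finite set of negative patterns with at most $m\geq1$ variables each. If $T(\Gamma,m)\in\cspneg{\X}$ for some clause gadget $\Gamma$, then $\cspneg{\X}$ is NP-complete.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:strict} we may assume that the patterns are strict. Let $\Phi$ be a 3SAT formula with exactly three literals in each clause. By repeating clauses, we may assume that each of its variables appears at least twice. We build an instance $P_\Phi$ in which all attached lines have length $2m+1$.

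For each appearance of a propositional variable, create a variable $u$ with points $u^T$ and $u^F$. Order the appearances of each propositional variable cyclically, and attach a line from $u^T$ to $w^F$ whenever $w$ follows $u$. For each clause take a copy of $\Gamma$. Attach a line from its terminal $c_i$ to the point that makes the $i$th literal of the clause false, in the variable created for that appearance.

By Lemma~\ref{lem:line}, a solution gives the same truth value to all appearances of a propositional variable. It also contains a terminal of each copy of $\Gamma$, and the corresponding literal is true. Conversely, given a satisfying assignment, choose a true literal in each clause and a solution of $\Gamma$ that uses only the corresponding terminal. These choices extend over the lines. So $P_\Phi$ has a solution if and only if $\Phi$ is satisfiable.

Call the variables $u$ and the copies of $\Gamma$ \emph{junctions}. Each junction is an end of three lines, and each line has $2m$ interior variables. A connected sub-instance $Q$ of $P_\Phi$ with at most $m$ variables therefore meets at most one junction. If it meets one, it lies within that junction and the first $m-1$ interior variables of its three lines. Then $Q$ occurs in $\Pivot(m)$ or in $\Gamma^m$. If it meets none, it lies within $m$ consecutive interior variables of a line, and so occurs in $\Pivot(m)$.

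Any member of $\X$ occurring in $P_\Phi$ would thus occur in $T(\Gamma,m)$. Hence $P_\Phi\in\cspneg{\X}$.
\end{proof}

\subsection*{Consistent instances with no solution}

In this subsection $P$ is an instance with no solution and $\HH$ is a $k$-strategy for $P$, where $k\geq1$. We shall assign variables one at a time, passing to a minimal unsolvable sub-problem after each assignment. This standard device traces out a line. Since $\HH$ only lets us remember $k$ points, we must also forget points, and the patterns will appear when we cannot.

For a partial solution $\rho$, call a set $U\subseteq V\setminus\var(\rho)$ \emph{$\rho$-critical} if $P[U\mid\rho]$ has no solution but $P[U'\mid\rho]$ has one for every proper subset $U'$ of $U$. A critical set is non-empty. We say that a point \emph{attacks} $U$ if it is in conflict with some point, in $P$, of a variable in $U$.

\begin{lemma}\label{lem:step}
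Let $U$ be $\rho$-critical, let $v\in U$, and let $a\in D(v)$ be such that $\sigma=\rho\cup\{a\}$ is a partial solution. Then there is a $\sigma$-critical set $U'\subseteq U\setminus\{v\}$, and $a$ attacks $U'$.
\end{lemma}
\begin{proof}
Adding $a$ to a solution of $P[U\setminus\{v\}\mid\sigma]$ would give a solution of $P[U\mid\rho]$. So there is none, and $U\setminus\{v\}$ has a $\sigma$-critical subset $U'$. If $a$ did not attack $U'$, then $P[U'\mid\sigma]$ would equal $P[U'\mid\rho]$, which has a solution.
\end{proof}

\begin{lemma}\label{lem:leg}
Let $\sigma\in\HH$, let $U$ be $\sigma$-critical, and suppose that $a\in\sigma$ attacks $U$. Then there is a leg of length $k-|\sigma|+1$ at $a$ whose variables lie in $U$.
\end{lemma}
\begin{proof}
We use induction on $k-|\sigma|$. Let $a$ be in conflict with $b\in D(v)$, where $v\in U$. If $|\sigma|=k$, this conflict is the required leg. Otherwise choose $a'\in D(v)$ with $\sigma'=\sigma\cup\{a'\}\in\HH$. Then $a'\ne b$, since $a\in\sigma'$. By Lemma~\ref{lem:step}, $a'$ attacks a $\sigma'$-critical subset of $U\setminus\{v\}$. By induction there is a leg of length $k-|\sigma|$ at $a'$ within that subset. Put the conflict $\{a,b\}$ in front of it.
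\end{proof}

Both of the next theorems use the following process. Start with $\rho_0=\emptyset$, a $\rho_0$-critical set $U_0$, and any $v_1\in U_0$. Round $t\geq1$ can be played if $|\rho_{t-1}|<k$, and it has three steps.
\begin{enumerate}
\item Choose $a_t\in D(v_t)$ such that $\sigma_t=\rho_{t-1}\cup\{a_t\}\in\HH$.
\item By Lemma~\ref{lem:step}, choose a $\sigma_t$-critical set $U_t\subseteq U_{t-1}\setminus\{v_t\}$, a variable $v_{t+1}\in U_t$, and a point $b_{t+1}\in D(v_{t+1})$ in conflict with $a_t$.
\item Choose $\rho_t$ with $a_t\in\rho_t\subseteq\sigma_t$ such that $U_t$ is $\rho_t$-critical.
\end{enumerate}
The variables $v_1,\dots,v_t$ are distinct and lie outside $U_t$. For $t\geq2$ we have $a_t\neq b_t$, because $a_{t-1}$ and $a_t$ both belong to $\sigma_t$. So the conflicts $\{a_i,b_{i+1}\}$ form a line through $v_1,v_2,\dots$. The sets $U_t$ decrease strictly, so the process cannot go on for ever.

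\begin{theorem}\label{thm:pivot}
Let $q\geq0$ and $r,s\ge1$. The strict pattern $\Pivot(q,r,s)$ occurs in every instance that has a $(q+r+s)$-strategy but no solution.
\end{theorem}
\begin{proof}
Let $k=q+r+s$. In step~3 we try to keep only the first $q$ and the last $r$ of the points $a_i$. That is, we take $\rho_t=\sigma_t$ for $t\le q+r$, and $\rho_t=\sigma_t\setminus\{a_{t-r}\}$ for $t>q+r$. Then $a_t\in\rho_t$ and $|\rho_t|\le q+r<k$.

If $a_{t-r}$ does not attack $U_t$, removing it leaves $U_t$ critical, and the process continues. As it cannot continue for ever, there is a round $t>q+r$ in which $a_i$ attacks $U_t$, where $i=t-r>q$. In this round $|\sigma_t|=q+r+1$. Lemma~\ref{lem:leg} gives a leg of length $s$ at $a_i$ with its variables in $U_t$.

The variables $v_{i+1},\dots,v_t$ form a leg of length $r$ at $a_i$. If $q\geq1$, the variables $v_{i-1},\dots,v_{i-q}$ form a leg of length $q$ at $b_i$, and $b_i\neq a_i$. These legs are disjoint, and together with $v_i$ they form $\Pivot(q,r,s)$.
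\end{proof}

\begin{theorem}\label{thm:gadget}
Let $r\ge1$. If an instance has a $3r$-strategy but no solution, then $\Gamma^r$ occurs in it for some clause gadget $\Gamma$.
\end{theorem}
\begin{proof}
Let $k=3r$. In step~3, let $\rho_t$ be a minimal subset of $\sigma_t$ for which $P[U_t\mid\rho_t]$ has no solution. Proper subsets of $U_t$ have solutions under $\sigma_t$, hence under $\rho_t$, so $U_t$ is $\rho_t$-critical. Also $a_t\in\rho_t$, since $P[U_t\mid\rho_{t-1}]$ has a solution. The choice is therefore always legal, and the process must stop at a round $t$ with $|\rho_t|=3r$.

Among the sets of points of the variables in $U_t$, choose a maximal set $A$ that includes all the points of $P[U_t\mid\rho_t]$ and contains no solution of $P[U_t\mid\emptyset]$.

Let $a\in\rho_t$. By minimality, $P[U_t\mid\rho_t\setminus\{a\}]$ has a solution. This solution uses some point $c(a)\notin A$. The point $c(a)$ is not a point of $P[U_t\mid\rho_t]$, so it is in conflict with $a$, and it is in conflict with no other member of $\rho_t$. In particular the points $c(a)$, for $a\in\rho_t$, are distinct.

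List the indices of the members of $\rho_t$ in increasing order. Let $i_1$, $i_2$ and $i_3$ be the entries in positions $r$, $2r$ and $3r$, and put $c_j=c(a_{i_j})$. Let $\Gamma$ have variable set $U_t$, points $A\cup\{c_1,c_2,c_3\}$, and all the conflicts between these points. The set $A$ contains no solution of $\Gamma$, and by maximality each $A\cup\{c_j\}$ contains one. So $\Gamma$ is a clause gadget with terminals $c_1,c_2,c_3$.

Finally, follow the conflict $\{c_j,a_{i_j}\}$ and then go backwards along the line. This gives a leg of length $r$ at $c_j$ with variables $v_{i_j},v_{i_j-1},\dots,v_{i_j-r+1}$. Since $i_1\ge r$, $i_2-i_1\geq r$ and $i_3-i_2\ge r$, the three legs exist and are disjoint. They also avoid $U_t$.
\end{proof}

\subsection*{The dichotomy}

\begin{theorem}\label{thm:main}
Let $\X$ be a finite set of binary negative patterns, with arbitrary disequalities, and let $m\ge1$ be an upper bound on the number of variables in each.
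\begin{enumerate}
\item If $T(\Gamma,m)\in\cspneg{\X}$ for some clause gadget $\Gamma$, then $\cspneg{\X}$ is NP-complete.
\item Otherwise $\cspneg{\X}$ has bounded width, and so can be solved in polynomial time. If the patterns are strict and have $M$ variables in total, the width is at most $M+3m$.
\end{enumerate}
\end{theorem}
\begin{proof}
The first part is Theorem~\ref{thm:hard}. For the second, we may assume by Lemma~\ref{lem:strict} that the patterns are strict. Suppose that some $P\in\cspneg{\X}$ has an $(M+3m)$-strategy but no solution. We find a gadget $\Gamma$ with $T(\Gamma,m)\in\cspneg{\X}$.

We first deal with disconnected patterns, using the idea of~\cite[Lemma~4.2]{CCCS}. For each $\chi\in\X$, choose occurrences of its components in $P$ one after another, each avoiding the variables already used for $\chi$. Since $\chi$ does not occur in $P$, this fails at some component $C_\chi$. Let $S$ be the set of all variables used, over all $\chi\in\X$. Then $|S|\le M$, and no $C_\chi$ has an occurrence that avoids $S$.

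By Lemma~\ref{lem:pin}, some sub-instance $P'$ avoiding $S$ has a $3m$-strategy but no solution. By Theorems~\ref{thm:pivot} and~\ref{thm:gadget}, $P'$ contains $\Pivot(m)$, and it contains $\Gamma^m$ for some clause gadget $\Gamma$. No $C_\chi$ occurs in $P'$, so none occurs in $\Pivot(m)$ or in $\Gamma^m$. Hence no $\chi\in\X$ occurs in $T(\Gamma,m)$.
\end{proof}

The flat dichotomy is the special case in which $\Gamma_0$ is the only gadget needed.

\begin{corollary}[\cite{CCCMS}]\label{cor:flat}
Let $\X$ be a finite set of flat negative patterns. Then $\cspneg{\X}$ is tractable if some member of $\X$ occurs in a disjoint union of pivots, and is NP-complete otherwise.
\end{corollary}
\begin{proof}
In the first case that member occurs in every $T(\Gamma,m)$ when $m$ is large enough. For the second, note that merging two central points of $\SepPivot(m)$ gives $\Pivot(m)$, and that merging points preserves occurrences of flat patterns. So no member of $\X$ occurs in $T(\Gamma_0,m)$.
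\end{proof}

\section{Single forbidden patterns}\label{sec:single}

By Example~\ref{ex:triangle} and Theorem~\ref{thm:hard}, forbidding the strict pattern $\SepPivot(2)$ leaves an NP-complete problem, although every flat $\SepPivot(r)$ is tractable~\cite{CCCS}. We now show that one leg of length one makes the difference.

\begin{lemma}\label{lem:fork}
For every clause gadget $\Gamma$ and every $r\geq1$, the strict pattern $\Fork(r)$ occurs in $\Gamma^{r+1}$.
\end{lemma}
\begin{proof}
Move each terminal $c_i$ along a line of length $r$, to a new terminal $t_i$ of a new variable $z_i$. The resulting gadget is a sub-instance of $\Gamma^{r+1}$. Delete points and conflicts from it until we reach a minimal sub-instance $G$ that is still a clause gadget with terminals $t_1,t_2,t_3$. Minimality has two consequences.
\begin{itemize}
\item[(M1)] If $\alpha_1,\alpha_2,\alpha_3$ are any solutions of $G$ such that $t_i$ is the only terminal in $\alpha_i$, then every point of $G$ belongs to one of them.
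\item[(M2)] For every conflict $e$ of $G$, there is a choice of one point for each variable that contains $e$, no other conflict, and no terminal.
\end{itemize}
Fix solutions as in (M1), and write $\alpha_i(v)$ for the point of $v$ in $\alpha_i$. Call $v$ \emph{ternary} if $\alpha_1(v),\alpha_2(v),\alpha_3(v)$ are distinct. Say that $v$ has \emph{type $i$} if $\alpha_i(v)$ differs from the other two and these are equal. The variable $z_i$ has type $i$, and all ternary variables belong to $\Gamma$.

It is enough to find a line in $G$ from $z_1$ to $z_2$ or $z_3$, and a ternary variable $u$ on it, with the following property. The point of $u$ not used by the line is in conflict with a point of a variable $y$ which is off the line and has at least two points. Indeed, $u$ belongs to $\Gamma$, so the line has length at least $r$ on each side of $u$.

\medskip\noindent\emph{Paths between two solutions.}
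For $i\neq j$, let $D_{ij}$ be the digraph on the variables $v$ with $\alpha_i(v)\neq\alpha_j(v)$, with an arc $v\to w$ whenever $\alpha_j(v)$ is in conflict with $\alpha_i(w)$. Paths will always be directed and simple. A path in $D_{ij}$ is a line that enters variables at their $\alpha_i$-points and leaves them at their $\alpha_j$-points. Note that $D_{ji}$ is the reverse of $D_{ij}$.

Let $R$ be the set of variables reachable from $z_i$ in $D_{ij}$. Let $\beta$ agree with $\alpha_j$ on $R$ and with $\alpha_i$ elsewhere. A conflict in $\beta$ would give an arc leaving $R$, so $\beta$ is a solution. It contains no terminal other than $t_j$, so it contains $t_j$, and hence $z_j\in R$. Applying (M1) with $\beta$ in place of $\alpha_j$ shows that $R$ also contains every ternary variable. Applying this to $D_{ji}$, we see that every ternary variable has a path to $z_j$ in $D_{ij}$.

\medskip\noindent\emph{The trunk.}
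Call a sequence $z_1=u_1,u_2,\dots,u_n$ a \emph{trunk} if it is a path in both $D_{12}$ and $D_{13}$ and contains a ternary variable. Each variable of a trunk is ternary or of type~$1$.

A trunk exists. There is no arc of $D_{12}$ from a variable of type~$1$ to one of type~$2$, since both points of its conflict would lie in $\alpha_3$. So on a path from $z_1$ to $z_2$ in $D_{12}$, the first variable not of type~$1$ is ternary. Before that variable $\alpha_2$ and $\alpha_3$ agree, so the path up to and including it is a trunk. Fix a longest trunk $u_1,\dots,u_n$.

\medskip\noindent\emph{Case 1: $u_n$ has type $1$.}
Take a path in $D_{32}$ from a ternary variable of the trunk to $z_2$. Let $u_h$ be the last variable on this path that belongs to the trunk. Variables of type~$1$ are not in $D_{32}$, so $u_h$ is ternary and $h<n$. Follow the trunk in $D_{12}$ up to $u_h$, and then follow the rest of the path. This is a line from $z_1$ to $z_2$ that enters $u_h$ at $\alpha_1(u_h)$ and leaves it at $\alpha_2(u_h)$. The third point $\alpha_3(u_h)$ is in conflict with $\alpha_1(u_{h+1})$, and $u_{h+1}$ is off the line. Take $u=u_h$ and $y=u_{h+1}$.

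\medskip\noindent\emph{Case 2: $u=u_n$ is ternary.}
The \emph{trunk conflicts} are the pairs $\{\alpha_j(u_{h-1}),\alpha_1(u_h)\}$ with $j\in\{2,3\}$ and $1<h\le n$. Consider a choice of one point for each variable that avoids $t_1=\alpha_1(u_1)$ and all trunk conflicts. By induction on $h$, it uses none of the points $\alpha_1(u_h)$. So by (M2) these points lie in no conflicts other than trunk conflicts. Consequently, in both $D_{12}$ and $D_{13}$, no arc enters $u_1$, and the only arc entering $u_h$ for $h>1$ comes from $u_{h-1}$.

For $j=2,3$, let $L_j$ be a path from $u$ to $z_j$ in $D_{1j}$, and let $y_j$ be the successor of $u$ on it. By the previous paragraph, $L_j$ meets the trunk only in $u$. We have $y_2\neq y_3$, as otherwise the trunk could be extended.

If $y_3$ is not on $L_2$, use the line formed by the trunk and $L_2$. The third point of $u$ is $\alpha_3(u)$, and we take $y=y_3$. If $y_3$ is on $L_2$, it comes after $y_2$. Use the line formed by the trunk, the conflict $\{\alpha_3(u),\alpha_1(y_3)\}$, and the part of $L_2$ from $y_3$ onwards. The third point of $u$ is now $\alpha_2(u)$, and we take $y=y_2$.

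In every case $y$ is a vertex of some $D_{ij}$, so it has at least two points.
\end{proof}

\begin{theorem}\label{thm:single}
Let $\chi$ be a strict binary negative pattern. If there is an $r$ such that each component of $\chi$ occurs in $\Pivot(r)$ or in $\Fork(r)$, then $\cspneg{\chi}$ has bounded width. Otherwise it is NP-complete.
\end{theorem}
\begin{proof}
In the first case choose $m>r$ at least as large as the number of variables of $\chi$. By Lemma~\ref{lem:fork}, $\chi$ occurs in every $T(\Gamma,m)$, and Theorem~\ref{thm:main} applies.

Otherwise let $m$ be the number of variables of $\chi$, and let $C$ be a component that occurs in neither $\Pivot(m)$ nor $\Fork(m)$. If $C$ does not occur in $\SepPivot(m)$, then $\chi$ does not occur in $T(\Gamma_0,m)$. So suppose that $C$ is a sub-instance of $\SepPivot(m)$. It meets each of the three legs beyond the first variable, since it would otherwise occur in $\Fork(m)$. Being connected, $C$ contains $\SepPivot(2)$. By Example~\ref{ex:triangle}, $\chi$ does not occur in $T(\Delta,m)$. In both cases Theorem~\ref{thm:hard} applies.
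\end{proof}

The class $\cspneg{\Fork(r)}$ contains every instance with at most two points per variable. It is therefore not contained in any class defined by forbidding a non-empty set of flat negative patterns.

For patterns built from pivots we can find the width exactly.

\begin{theorem}\label{thm:exact}
Let $\chi$ be a binary negative pattern that occurs in a disjoint union of pivots. Suppose that it has $m\geq2$ variables, all required to be distinct and each involved in a conflict. Suppose also that $\chi$ is flat, or that each of its points lies in a conflict. Then $\cspneg{\chi}$ has width exactly $m-1$. In particular, the class defined by forbidding $\Pivot(r)$, flat or strict, has width exactly $3r$.
\end{theorem}
\begin{proof}
Take an occurrence of $\chi$ in a disjoint union of pivots. If $\chi$ is flat, we may assume that each point lying in no conflict has the same image as some point that does lie in one. The image $\chi'$ is a strict pattern with $m$ variables in which every point lies in a conflict. Each component of $\chi'$ is therefore a line or some $\Pivot(q,r,s)$.

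A component with $n$ variables occurs in every instance that has an $(n-1)$-strategy but no solution. For pivots this is Theorem~\ref{thm:pivot}. For lines, perform steps~1 and~2 of the first round of the process, and apply Lemma~\ref{lem:leg} to $\sigma_1$ and $U_1$.

Now let $P$ have an $(m-1)$-strategy but no solution. We find the components of $\chi'$ in $P$ one at a time, using Lemma~\ref{lem:pin} to avoid the set $S$ of variables already used. This works because the next component has $n\le m-|S|$ variables. So $\chi'$, and hence $\chi$, occurs in $P$. Thus the width is at most $m-1$.

For the lower bound, consider colouring the complete graph on $m-1$ vertices with $m-2$ colours. This instance has no solution and too few variables to contain $\chi$. Its partial solutions of size at most $m-2$ form an $(m-2)$-strategy.
\end{proof}

This can be compared with the theorem of Bienstock, Robertson, Seymour and Thomas~\cite{BRST} that a graph excluding a forest on $m$ vertices as a minor has path width at most $m-2$. For the forest underlying $\chi$, their theorem gives the same bound $m-1$ for instances whose \emph{constraint graph} excludes that forest. Theorem~\ref{thm:exact} shows that excluding the pattern is enough.

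\section{Non-binary negative patterns}\label{sec:general}

\begin{definition}
A \textbf{general instance} has variables and points as before, and an explicitly given finite list of \textbf{nogoods}. A nogood is a set of points of distinct variables, of any size. A solution chooses one point for each variable and contains no nogood.

The \textbf{incidence graph} has the variables, points and nogoods as its vertices. Each point is adjacent to its variable and to the nogoods that contain it.

A \textbf{general pattern} is a general instance with disequalities between variables, between points, and between nogoods. An \textbf{occurrence} is a homomorphism of incidence graphs that preserves the three kinds of vertex, is injective on the points of each nogood, and respects the disequalities. The \textbf{size} of a pattern is its number of variables plus its number of nogoods.
\end{definition}

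A nogood of a pattern may thus be mapped into a larger nogood. Sub-instances are now subgraphs of the incidence graph in which each point keeps its variable, so points may be removed from nogoods. Components are those of the incidence graph. Lemma~\ref{lem:strict} holds with size in place of the number of variables, by the same proof. Lines and pivots are unchanged, with conflicts read as nogoods of size two. A \emph{general clause gadget} is a general instance with three terminals satisfying the same two conditions as before. In this section $\cspneg{\X}$ is a class of general instances, with no bound on the arity.

\begin{theorem}\label{thm:general}
Let $\X$ be a finite set of general patterns of size at most $m\ge1$. If $T(\Gamma,m)\in\cspneg{\X}$ for some general clause gadget $\Gamma$, then $\cspneg{\X}$ is NP-complete. Otherwise it can be solved in polynomial time.
\end{theorem}
\begin{proof}
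Assume that the patterns are strict, and let $M$ be their total size. For hardness we use the instance $P_\Phi$ from the proof of Theorem~\ref{thm:hard}. As there, a connected sub-instance of size at most $m$ meets at most one junction, and so occurs in $\Pivot(m)$ or in $\Gamma^m$.

For the algorithm we use the hidden variable encoding (see~\cite{RPD}). The binary instance $B(P)$ has the \emph{original} variables and points of $P$, and a \emph{hidden} variable for each nogood $N$. This variable has a point $\tuple{N,a}$ for each $a\in N$. The conflicts are the pairs $\{\tuple{N,a},a\}$. Clearly $B(P)$ has a solution if and only if $P$ does.

A sub-instance $Q$ of $B(P)$ can be decoded to a sub-instance $Q^\circ$ of $P$. Keep the original variables and points of $Q$. For each hidden variable $N$ of $Q$ all of whose points in $Q$ still lie in conflicts of $Q$, keep the nogood $\{a:\tuple{N,a}\text{ is a point of }Q\}$. The other hidden variables impose no restriction. So the solutions of $Q^\circ$ are exactly the restrictions of the solutions of $Q$ to the original variables.

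The algorithm tests whether $B(P)$ has an $(M+6m+3)$-strategy. Suppose that it errs on some $P\in\cspneg{\X}$, so that the strategy exists but there is no solution. As in the proof of Theorem~\ref{thm:main}, there is a set $S$ of at most $M$ variables and nogoods of $P$ such that each $\chi\in\X$ has a component $C_\chi$ with no occurrence avoiding $S$. Regard $S$ as a set of variables of $B(P)$. By Lemma~\ref{lem:pin} and Theorems~\ref{thm:pivot} and~\ref{thm:gadget}, $B(P)$ contains copies of $\Pivot(2m)$ and of $\Gamma^{2m+1}$, for some binary clause gadget $\Gamma$, that avoid $S$.

Along any line of $B(P)$, original and hidden variables alternate. The centre of the pivot is original, because a hidden point lies in only one conflict. So the pivot decodes to $\Pivot(m)$.

If a terminal of $\Gamma$ is a hidden point, move it along the first conflict of its leg, taking the first variable of the leg into the gadget. After this all terminals are original points, and each still has a leg of length at least $2m$. The decoded gadget $\Gamma^\circ$ is then a general clause gadget, and the first $2m$ variables of each leg decode to a leg of length $m$.

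So $\Pivot(m)$ and $(\Gamma^\circ)^m$ both occur in $P$ avoiding $S$, and neither contains any $C_\chi$. Hence $T(\Gamma^\circ,m)\in\cspneg{\X}$. If there is no such gadget, the algorithm is therefore correct.
\end{proof}

\begin{corollary}
Let $\chi$ be a strict general pattern. Then $\cspneg{\chi}$ is tractable if each component of $\chi$ occurs in some $\Pivot(r)$, and is NP-complete otherwise.
\end{corollary}
\begin{proof}
In the first case $\chi$ occurs in every $T(\Gamma,m)$ for large $m$. For the second, let $\Gamma_1$ have three variables, each with a terminal and one other point, and a single nogood made of the three other points. This is a general clause gadget, and no variable of $\Gamma_1^m$ has three points. A connected pattern occurring in both $\Gamma_0^m$ and $\Gamma_1^m$ therefore misses a central point of $\Gamma_0^m$, and so occurs in $\Pivot(m)$. Thus a component occurring in no pivot keeps $\chi$ out of $T(\Gamma_0,m)$ or out of $T(\Gamma_1,m)$.
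\end{proof}

A CNF formula is a general instance with exactly two points per variable, each clause giving the nogood that falsifies it.

\begin{corollary}
For every finite set $\X$ of general patterns, SAT restricted to the formulas in which no member of $\X$ occurs is either in P or NP-complete.
\end{corollary}
\begin{proof}
Add to $\X$ the strict pattern consisting of one variable with three points, and apply Theorem~\ref{thm:general}. In the hard case the gadget has one or two points per variable. Removing its one-point variables, and removing their points from its nogoods, gives a sub-instance that is still a gadget. With this gadget every $P_\Phi$ is a formula.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have extended the dichotomy for flat negative binary patterns to patterns with arbitrary disequalities. Every such finite set either has bounded width or allows 3SAT to be encoded with pivots, lines and copies of one clause gadget. The criterion is explicit for flat patterns and for single strict patterns, where the fork joins the pivot as a second source of tractability.

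Three questions remain. First, the criterion of Theorem~\ref{thm:main} ranges over all clause gadgets, and we do not know whether it is decidable from $\X$. The algorithm itself does not need this, since the level of consistency is computable from $\X$.

Secondly, we have not treated contexts that order the variables or the values. An order gives lines a direction, and our reduction ignores direction.

Thirdly, Theorem~\ref{thm:general} concerns classes closed under removing points from nogoods. With the notion of occurrence in~\cite{CCCS}, where scopes must match exactly, non-binary negative patterns also define classes without this closure property. We have no classification for those.

\end{document}
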